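# On Tensor Bandits with Few Tails and Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TOFU algorithm of Shi, Shen and Sidiropoulos assumes a low-rank system tensor, but its bandit phase uses a weaker property: relative to one small subspace in each mode, the blocks with many "tails" are negligible. This work asks what that property alone is worth when the subspaces are unknown. An order-$N$ tensor with mode length $d$ and at most $k$ tails relative to $r$-dimensional subspaces has on the order of $q=d^kr^{N-k}$ free entries. For $k\ge2$ it typically has full multi-linear rank. We show that suitable subspaces can be learned to accuracy $\eta$ from $\tilde O(r^2d^N/\eta^2)$ rank-one pulls, for every $k$, without estimating the tensor or assuming a singular value bound. On the unit ball, this gives a polynomial-time algorithm with regret $\tilde O((q+rd^{N/2})\sqrt T)$ that needs neither $k$ nor $r$. For fixed $r$ and long horizons, the minimax regret is $\tilde\Theta(d^{\max\{k,N/2\}}\sqrt T)$. Thus, up to logarithms, not knowing the subspaces costs nothing exactly when $k\ge N/2$. For well-conditioned tensors with $k\ge2$, the optimal leading term $\tilde O(q\sqrt T)$ is attained on all action sets that contain the rank-one arms.

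## I. Introduction

A tensor bandit is a linear bandit whose actions combine several factors, such as the item, placement and wording of an advertisement. With $N$ factors of $d$ levels each, there are $d^N$ unknown parameters, so some structure is needed. Shi, Shen and Sidiropoulos [1] assume multi-linear rank $(r,\dots,r)$. Their algorithm TOFU estimates an $r$-dimensional subspace in each mode, which splits the tensor into $2^N$ blocks. A mode of a block is a *tail* if it lies in the orthogonal complement of the subspace. The gain of TOFU comes from the observation that blocks with three or more tails are very small.

This observation can itself serve as a model. Suppose that all blocks with more than $k$ tails vanish. Then any $k$ factors may interact freely, while the others act through $r$ latent features each. The case $k=0$ is the model of [1]. If every subspace is spanned by the all-ones vector, one obtains the classical factorial model with interactions of order at most $k$. Already for $k=2$, every mode matricization can have full rank, and its singular vectors need not identify the subspaces.

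This work studies the model with unknown subspaces. The contributions are as follows.

- **Learning only the subspaces.** The proposed algorithm, MISO (Mode-wise Identification of Subspaces Only), finds suitable subspaces from random matrix slices of a residual tensor. Its cost does not depend on $q$. Without noise, it uses $\tilde O(dr)$ measurements.
- **A threshold at half of the modes.** On the unit ball, MISO satisfies an oracle inequality for every tensor. A lower bound matches it in $d$, $r$ and $T$ for $k\ge N/2$, and within a factor $\sqrt r$ for smaller $k$, up to logarithms. The case $k=0$ disproves the lower bound $\Omega(dr^{N-1}\sqrt T)$ conjectured in [1].
- **General action sets.** Under an extension of the singular value assumption of [1], the ambient dimension enters only through a burn-in term. For well-conditioned tensors with $k\ge2$, the leading term is optimal up to logarithms.

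**Table I. Related works and regret comparisons** (fixed $r$, and $2\le k\le N-1$)

| Algorithm | Regret |
|---|---|
| Vectorized OFUL [2], or TOFU [1] with rank $d$ | $\tilde O(d^N\sqrt T)$ |
| Matricized ESTT/ESTS [3] (Appendix A) | $\tilde O(d^{\lceil N/2\rceil+\lfloor k/2\rfloor}\sqrt T)$ |
| **MISO, unit ball (Theorem 2)** | $\tilde O(d^{\max\{k,N/2\}}\sqrt T)$ |
| **Lower bound (Theorem 4(i))** | $\Omega(d^{\max\{k,N/2\}}\sqrt T)$ |
| **MISO, general actions, well-conditioned (Theorem 3)** | $\tilde O(d^k\sqrt T+d^N)$ |
| **Lower bound, well-conditioned (Theorem 4(ii))** | $\Omega(d^k\sqrt T)$ |

## II. Problem Formulation

### A. Preliminaries on Tensors

We write $\times_n$ for the mode-$n$ product and $\mathcal M_n$ for the mode-$n$ matricization. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm.

**Tails.** Let $U=(U_1,\dots,U_N)$ be subspaces of $\mathbb R^d$. The projectors onto $U_n$ and $U_n^\perp$ are $P_n^U$ and $Q_n^U$, and they act on mode $n$ of a tensor. For $S\subseteq[N]$, put $P_S^U=\prod_{n\in S}P_n^U$ and $Q_S^U=\prod_{n\in S}Q_n^U$. For $0\le k\le N-1$, the blocks with at most $k$ tails span
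$$\mathbb L_k(U)=\{\mathcal Y:\ Q_S^U\mathcal Y=0\text{ whenever }|S|=k+1\}.$$
This space has an orthonormal basis of rank-one tensors. If every $U_n$ has dimension $r$, its dimension lies between $q$ and $\binom Nkq$, where $q=d^kr^{N-k}$. Since the blocks are orthogonal,
$$\max_{|S|=k+1}\|Q_S^U\mathcal Y\|^2\le \operatorname{dist}(\mathcal Y,\mathbb L_k(U))^2\le\sum_{|S|=k+1}\|Q_S^U\mathcal Y\|^2.\tag{1}$$

**Additional notations.** As in [1], $N\ge3$ is a constant. The notation $\tilde O$ hides constant powers of the logarithms of $d$, $T$ and the inverse accuracy, confidence and conditioning parameters.

### B. Tensor Bandits

The system tensor $\mathcal X\in\mathbb R^{d\times\cdots\times d}$ is unknown, with $\|\mathcal X\|\le1$. At step $t$, the player chooses $\mathcal A_t$ from a compact subset $\mathbb A_t$ of the unit ball and observes $\langle\mathcal A_t,\mathcal X\rangle+\varepsilon_t$. The noises are independent, centered and $\sigma$-sub-Gaussian, with $\sigma=1$ in all regret statements. The regret is
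$$R(T)=\sum_{t\le T}\Big(\max_{\mathcal A\in\mathbb A_t}\langle\mathcal A,\mathcal X\rangle-\langle\mathcal A_t,\mathcal X\rangle\Big).$$
A *rank-one arm* is a tensor $a_1\otimes\cdots\otimes a_N$ with all $\|a_n\|\le1$. These arms are assumed to be available during exploration.

### C. The Few-tail Structure

For $1\le r\le d$, define
$$\tau_{k,r}=\min\{\operatorname{dist}(\mathcal X,\mathbb L_k(U)):\ \dim U_n\le r\text{ for all }n\}.$$

**Assumption 1.** $\mathcal X\in\mathbb L_k(U)$ for unknown subspaces of dimension at most $r$. Equivalently, $\tau_{k,r}=0$.

A player who knows $U$ faces a linear bandit of dimension $O(q)$ and can achieve regret $\tilde O(q\sqrt T)$ [2]. The question of this work is: *how much more must be paid when $U$ is unknown?*

## III. The MISO Algorithm

Phase A finds subspaces and then fits the tensor within the resulting few-tail space. Phase B exploits the fit. Throughout, the failure probability $\delta$ is divided evenly among the polylogarithmically many calls to `Peel`, `Fit` and the test described below.

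### A. Phase A: Learning Subspaces from Random Slices

By (1), each set $S$ of $k+1$ modes can be treated separately. Given current subspaces $W$, consider the residual $Q_S^W\mathcal X$. Although it may have full rank, in some mode a constant fraction of its energy lies in $r$ directions (Lemma 1).

To look for these directions, we contract all but two modes with random sign vectors. We then apply a noisy power method to the resulting $d\times d$ *slice* $M$. Each query $a^\top Mb$ is one pull of a rank-one arm. The power method is denoted by $\texttt{Top}(M,\theta,\gamma)$ and is specified in Lemma 2.

The leading singular vectors of a slice may be artifacts of the contraction, and the useful ones may lie deeper. We therefore deflate each slice to a random depth, reaching depth $i$ with probability about $1/i$.

The procedure is stated for an order-$N$ tensor $\mathcal Y$ with mode lengths $d_m\le d$ and $D=\prod_md_m$ entries. All modes in $S$, and at least two modes in total, must have length $d$.

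**Algorithm 1: $\texttt{Peel}(\mathcal Y,S,r,\eta,\delta)$**

1. Let $L=2^B$ be the least power of two with $L\ge2^{14}3^NN^2r$. Set $W_n=\{0\}$ for all $n$, and
$$\theta^2=\frac{\eta^2d^2}{DL},\qquad \alpha=\frac1{16N3^NLB},\qquad H=\Big\lceil\frac1\alpha\log\frac2{\eta^2\delta}\Big\rceil.$$
2. Repeat the following $H$ times, allowing at most $2HB$ calls to `Top` in total.
   - Draw $n\in S$ uniformly, and fix another mode $n'$ of length $d$.
   - For each $m\ne n,n'$, draw $g_m$ uniformly from $\{\pm d_m^{-1/2}\}^{d_m}$.
   - Draw $b^*\in\{0,\dots,B-1\}$ with $\Pr(b^*\ge b)=2^{-b}$ for $0\le b<B$.
   - Do this $2^{b^*+1}-1$ times: let $M$ be the contraction of the current $Q_S^W\mathcal Y$ with the $g_m$, with rows indexed by mode $n$, and add the vector $\texttt{Top}(M,\theta,1/(2L))$ to $W_n$.
3. Return $W$.

The procedure $\texttt{Subspaces}(k,r,\eta)$ runs `Peel` on $\mathcal X$ with accuracy $2^{-N/2}\eta$ for every $S$ of size $k+1$. It returns the mode-wise sum $\hat U$ of the outputs.

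### B. From Subspace Estimates to Certified Tensor Estimates

The procedure $\texttt{Fit}(k,\hat U,\eta)$ takes a rank-one orthonormal basis of $\mathbb L_k(\hat U)$, of size $p$. It pulls each element $\lceil2p\eta^{-2}\log(2p/\delta)\rceil$ times and averages. With probability $1-\delta$, every coordinate has error at most $\eta/\sqrt p$. The output is then within $\eta$ of the projection of $\mathcal X$ onto $\mathbb L_k(\hat U)$.

Testing a candidate tensor costs only $\tilde O(d^N/\eta^2)$ pulls (Lemma 4), which makes it possible to search over $k$ and $r$. Put
$$\Gamma_{k,r}=d^kr^{N-k}+rd^{N/2}.$$
The procedure $\texttt{Estimate}(\eta)$ lists the pairs $(k,r)$ with $r$ a power of two or $r=d$, in increasing order of $\Gamma_{k,r}$. For each pair it runs `Subspaces` and `Fit` with accuracy $\eta/16$. It returns the first candidate that passes the test, or the last one if none does.

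### C. Phase B: Exploiting the Estimate

On the unit ball, MISO commits as soon as refining its estimate would cost more than using it.

**Algorithm 2: MISO on the unit ball**

Set $\hat{\mathcal X}_0=0$ and $\eta_i=2^{-i}$. For $i=0,1,\dots$:

1. If $\eta_i>1/T$, run $\texttt{Estimate}(\eta_{i+1})$ with a budget of $T_i=T\eta_i^2/(\|\hat{\mathcal X}_i\|+\eta_i)^2$ pulls. If it finishes, call its output $\hat{\mathcal X}_{i+1}$ and move to the next $i$.
2. If it does not finish, or if $\eta_i\le1/T$, play $\hat{\mathcal X}_i/\|\hat{\mathcal X}_i\|$ for all remaining steps. Play any arm if $\hat{\mathcal X}_i=0$.

For general action sets, MISO ends with LowOFUL [4], as TOFU does. Instead of keeping two additional layers of tails, it keeps $\tilde O(dr)$ additional tangent directions. Let $\omega$ be the parameter of Assumption 2 below, and put
$$j=\max\{2,k+1\},\qquad \Gamma'=q+\frac r\omega\sqrt{d^jr^{N-j}},\qquad\beta^2=\frac{\Gamma'}{\sqrt T}.$$

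**Algorithm 3: MISO on general action sets**

1. Compute $V=\texttt{Subspaces}(k,r,2^{-N-1}\omega)$. Enlarge any zero subspace to a line.
2. For each $S$ of size $k+1$, choose $J(S)\subseteq[N]\setminus S$ of size $N-j$. Run `Peel` with accuracy $2^{-N}\omega\beta$ on $P^V_{J(S)}\mathcal X$, written in orthonormal bases of $V_m$ for $m\in J(S)$. Let $\hat U$ be the sum of the outputs.
3. Compute $\hat{\mathcal X}=\texttt{Fit}(k,\hat U,\beta)$.
4. Run LowOFUL with the norm constraint $C_\perp=O(\beta^2)$ on the complement of
$$\mathbb M=\mathbb L_k(\hat U)+\sum_{n\in[N]}\{\hat{\mathcal X}\times_nE:\ E=EP_n^{\hat U}\}.$$

## IV. Theoretical Analysis

The first two theorems make no structural assumption on $\mathcal X$.

**Theorem 1.** *For $\eta\in(0,1]$, $\texttt{Subspaces}(k,r,\eta)$ uses $\tilde O(dr+\sigma^2r^2d^N/\eta^2)$ rank-one pulls and returns subspaces of dimension $O\big(r\log^2(2r)\log\frac2{\eta\delta}\big)$. With probability at least $1-\delta$,*
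$$\operatorname{dist}(\mathcal X,\mathbb L_k(\hat U))\le\max\{\eta,\ 2^N\tau_{k,r}\}.$$

At $k=0$, the non-adaptive regressions used in [1] are guaranteed accuracy $\eta$ after about $d^N(dr+r^N)/\eta^2$ pulls. Theorem 1 removes the term that pays for the core. Estimating only the subspaces was suggested in [1] as a direction for that case.

**Theorem 2.** *Let every $\mathbb A_t$ be the unit ball, and let $\mathcal X\neq0$. Algorithm 2 runs in time polynomial in $d^N$ and $T$. With probability at least $1-\delta$,*
$$R(T)\le\min_{k,r}\left\{\tilde O\Big(\big(d^kr^{N-k}+rd^{N/2}\big)\sqrt T\Big)+O\Big(\frac{T\tau_{k,r}^2}{\|\mathcal X\|}\Big)\right\}.$$

**Remark 1.** For multi-linear rank $(r,\dots,r)$, the bound is $\tilde O((r^N+rd^{N/2})\sqrt T)$. In [1], a lower bound $\Omega(r^N\sqrt T)$ is proved on the unit ball and is conjectured to improve to $\Omega(dr^{N-1}\sqrt T)$. Take $r\asymp d^{2/3}$ and $T$ polynomial in $d$. For every $N\ge3$, Theorem 2 is then below the conjectured rate by a factor of at least $d^{1/6}$, up to logarithms.

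For general action sets, we ask that each direction of $U_n$ stay visible after the other subspaces are enlarged. Fix a constant $\nu\in(0,1)$.

**Assumption 2.** There is $\omega\in(0,1]$ with the following property. For every $n$, every unit vector $u\in U_n$, and all $W_m\supseteq U_m$ with $\dim W_m\le\dim U_m+\nu d$, some $S\subseteq[N]\setminus\{n\}$ of size $k$ satisfies
$$\|(Q_S^W\mathcal X)\times_nu^\top\|\ge\omega.$$

For $k=0$, this is the minimum singular value assumption of [1].

**Example 1.** Let $k\ge2$, $d\ge2r$ and $\dim U_n=r$. Let $\mathcal X$ be uniform on the unit sphere of $\mathbb L_k(U)$. Its multi-linear rank is $(d,\dots,d)$ almost surely. With probability $1-e^{-\Omega(d)}$, Assumption 2 holds for a small constant $\nu$ and $\omega=\Omega(r^{-1/2})$. See Appendix D.

**Theorem 3.** *Under Assumptions 1 and 2, with $k,r,\omega$ known, one can achieve, with probability at least $1-\delta$,*
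$$R(T)\le\tilde O\big(\Gamma'\sqrt T+r^2d^N/\omega^2\big).$$
*If $k\ge1$ and $\omega^2=\Omega(dr/q)$, as in Example 1, the leading term is $\tilde O(q\sqrt T)$.*

These guarantees are compared with the following lower bounds.

**Theorem 4.** *Let every $\mathbb A_t$ be the unit ball, let the noise be standard Gaussian, and fix a policy.*

*(i) Some $\mathcal X$ satisfying Assumption 1 has*
$$\mathbb E R(T)=\Omega\big(\min\{T,\ (q+\sqrt r\,d^{N/2})\sqrt T\}\big).$$

*(ii) Suppose a unit tensor $\mathcal X_0$ satisfies Assumptions 1 and 2 with parameter $2\omega$, and $T\ge q^2/\omega^4$. Then some $\mathcal X$ satisfying both assumptions with parameter $\omega$ has $\mathbb ER(T)\ge(q-1)\sqrt T/32$, even if the policy knows $U$.*

Theorem 2 with $\delta=1/T$ and Theorem 4(i) together answer the question of Section II.

**Corollary 1.** *Under Assumption 1, the minimax regret on the unit ball is*

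- *$\tilde\Theta(\min\{T,\ d^kr^{N-k}\sqrt T\})$ for all $r$, if $k\ge N/2$;*
- *$\tilde\Theta(\min\{T,\ d^{N/2}\sqrt T\})$ for fixed $r$, if $k\le N/2$.*

In the first range, revealing $U$ improves the regret by at most logarithmic factors. In the second, these tensors are no harder in the worst case than rank-one tensors, although they may have full multi-linear rank.

## V. Conclusions

The smallness of blocks with many tails is enough for efficient bandit learning, without low rank. The relevant subspaces can be found at a cost that is independent of the number of free entries. For fixed $r$, this cost determines the worst-case regret on the unit ball when fewer than half of the modes may be tails. From half onward, it is absorbed by the cost of learning the entries.

## Appendix A. Related Works

**Tensor bandits.** Low multi-linear rank is studied in [5], [1], and the blocks with $k$ tails are taken from [1]. Later work treats other low-rank formats, sparsity and nonlinear links [6]–[8]. We know of no earlier regret analysis of Assumption 1 for $k\ge1$.

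**Matrix bandits.** In the form used in [1], the bound of [3] for a $D_1\times D_2$ matrix of rank $\rho$ is $\tilde O((D_1+D_2)\rho\sqrt T)$. See [9] for its dependence on conditioning and on the arm set. In a balanced matricization, each block has at most $\lfloor k/2\rfloor$ tails among its row modes or among its column modes. Hence $\rho=O(d^{\lfloor k/2\rfloor})$ for fixed $r$, which gives the entry of Table I. When $k=N/2$ is even, Theorem 2 improves it by a factor $d^{N/4}$.

**Adaptive exploration.** The closest algorithmic work is [11], which applies noisy power iteration [10] to bandits with low-rank matrices and low-rank polynomials. The scale $d^{N/2}$ already appears there, and in [12] for rank-one matrices. Lemma 2 is a simple version of this method. Explore-then-commit on the ball follows [13], [14]. The tangent directions in Algorithm 3 are analogous to those of the Tucker manifold [18]. The lower bounds adapt standard constructions from [19, Ch. 24] and [20].

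**Tensor approximation.** The case $k=N-1$ corresponds to Tao's slice rank and to the latent model of [15]. Lemma 1 is a robust form of the known fact that low slice rank forces a flattening of low stable rank (see [16]). Repeatedly sampling from a residual goes back to [17]. The main new step here is Lemma 3, which transfers progress from a noisy slice to the whole tensor through deflation to a random depth.

## Appendix B. Subspace Analysis: Proof of Theorem 1

We use the following standard inequality. If $f$ is a vector-valued multilinear function of at most $N$ independent uniform sign vectors, then
$$\mathbb E\|f\|^4\le3^N(\mathbb E\|f\|^2)^2.\tag{2}$$
For one sign vector, expanding gives $\mathbb E\|\sum_i\xi_iv_i\|^4\le3(\sum_i\|v_i\|^2)^2$. The general case follows by induction and Minkowski's inequality.

**Lemma 1.** *Suppose $\|Q_S^U\mathcal Y\|\le\tau$, where $\dim U_n\le r$. For any $W$, put $\mathcal R=Q_S^W\mathcal Y$, $e=\|\mathcal R\|^2$ and $\Sigma_n=\mathcal M_n(\mathcal R)\mathcal M_n(\mathcal R)^\top$. If $e\ge2\tau^2$, then some $n\in S$ has $\operatorname{tr}\Sigma_n^2\ge e^2/(4N^2r)$.*

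*Proof.* Let $U_n'=Q_n^WU_n$. The operator $Q_n^{U'}Q_n^W$ annihilates $U_n$, so it equals $Q_n^{U'}Q_n^WQ_n^U$. Hence $\|Q_S^{U'}\mathcal R\|\le\tau$. Projectors in different modes commute, so $I\preceq Q_S^{U'}+\sum_{n\in S}P_n^{U'}$. Therefore
$$e/2\le\sum_{n\in S}\operatorname{tr}(P_n^{U'}\Sigma_n)\le\sum_{n\in S}\sqrt{r\operatorname{tr}\Sigma_n^2}.\qquad\square$$

**Lemma 2.** *There is a procedure $\texttt{Top}(M,\theta,\gamma)$ that makes $\tilde O(d+\sigma^2d^2/\theta^2)$ noisy queries $a^\top Mb$ with unit $a,b\in\mathbb R^d$ and returns a unit vector $u$. If $\|M\|_{\rm op}\ge\theta$, then $\|M^\top u\|\ge\|M\|_{\rm op}/8$ with probability at least $1-\gamma$.*

*Proof.* A run starts from a uniform $x_0\in\{\pm d^{-1/2}\}^d$ and performs $\ell=\lceil\log_2(4d)\rceil$ steps
$$y_{h+1}=M^{(h)}x_h+z_h,\qquad x_{h+1}=y_{h+1}/\|y_{h+1}\|.$$
Here $M^{(h)}$ is $M$ for even $h$ and $M^\top$ for odd $h$, and $z_h$ is the measurement error. If $y_{h+1}=0$, take any unit $x_{h+1}$. Each coordinate is measured by averaging $1+O(\sigma^2d\theta^{-2}\log(2d/\gamma))$ queries. Perform $\lceil6\log(2/\gamma)\rceil$ runs and select the step with the largest $\|y_{h+1}\|$. Return whichever of $x_h,x_{h+1}$ has odd index.

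Let $s=\|M\|_{\rm op}\ge\theta$, and fix a leading pair of singular vectors. With probability $1-\gamma/2$, all coordinates of all $z_h$, and their inner products with these two vectors, are at most $\theta/(8\sqrt d)$ in absolute value. In particular, $\|z_h\|\le s/8$.

Let $a_h$ be the absolute inner product of $x_h$ with the leading right singular vector for even $h$, and with the left one for odd $h$. By the Paley–Zygmund inequality, $a_0\ge1/(2\sqrt d)$ with probability at least $3/16$. So with probability $1-\gamma/2$, some run starts this way.

If every step of that run had $\|y_{h+1}\|\le s/4$, induction would give
$$a_{h+1}\ge\frac{sa_h-s/(8\sqrt d)}{s/4}\ge2a_h,$$
and hence $a_\ell>1$, which is impossible. The selected step therefore has $\|y_{h+1}\|>s/4$. It follows that $x_{h+1}^\top M^{(h)}x_h\ge\|y_{h+1}\|-\|z_h\|\ge s/8$. $\square$

**Lemma 3.** *Suppose $\|\mathcal Y\|\le1$ and $\|Q_S^U\mathcal Y\|\le\tau$, where $\dim U_n\le r$. Then `Peel` uses $\tilde O(dr+\sigma^2r^2D/\eta^2)$ rank-one pulls and returns subspaces of dimension $O\big(r\log^2(2r)\log\frac2{\eta\delta}\big)$. With probability at least $1-\delta$,*
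$$\|Q_S^W\mathcal Y\|^2\le\bar e:=\max\{\eta^2,2\tau^2\}.$$

*Proof.* There are at most $2HB$ calls to `Top`. Each adds at most one dimension and costs $\tilde O(d+\sigma^2DL/\eta^2)$ pulls. This gives the cost and dimension bounds.

Without the cap, the numbers of calls in the $H$ iterations are independent, lie in $[0,L]$ and have mean $B$. By Chernoff's bound, the cap intervenes with probability at most $\exp(-HB/(3L))\le\delta/2$. We may therefore analyze the uncapped procedure.

*A good slice.* Condition on the past, and consider an iteration whose initial residual has energy $e>\bar e$. With probability at least $1/N$, it draws a mode $n$ given by Lemma 1. Write $\Sigma=\Sigma_n$ and $\kappa=D/d^2$. The initial slice $M$ satisfies $\mathbb E[\kappa MM^\top]=\Sigma$. Consider the two inequalities
$$\kappa\|\Sigma^{1/2}M\|^2\ge\frac{e^2}{8N^2r},\qquad\kappa\|M\|^2\le8\cdot3^Ne.\tag{3}$$
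The left sides have means $\operatorname{tr}\Sigma^2$ and $e$. By (2) and Paley–Zygmund, the first inequality holds with probability at least $3^{-N}/4$. By Markov's inequality, the second fails with probability at most $3^{-N}/8$.

For the analysis, continue the inner loop for $L$ calls. The algorithm keeps the first $2^{b^*+1}-1$ of them, and $b^*$ is independent of this extended sequence. With conditional probability at least $1/2$, the guarantee of Lemma 2 holds in all $L$ calls. Let $\mathcal E$ be the event that this happens, that $n$ is as above, and that (3) holds. Then $\Pr(\mathcal E)\ge1/(16N3^N)$.

*Deflation.* Let $M_i$ be the slice at call $i$. Let $u_i$ be the normalized component of the $i$th output orthogonal to the current $W_n$, or zero if that component vanishes. Then $M_1=M$ and $M_{i+1}=(I-u_iu_i^\top)M_i$, so $\|M_i\|_{\rm op}$ is nonincreasing. The columns of $M_i$ are orthogonal to the current $W_n$, so $u_i$ inherits the guarantee of Lemma 2.

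On $\mathcal E$, with $c_0=512\cdot3^N$, we claim that
$$\kappa\|M_i\|_{\rm op}^2\le c_0e/i\qquad(1\le i\le L).\tag{4}$$
If $\|M_i\|_{\rm op}<\theta$, this follows from $\kappa\theta^2=\eta^2/L$. Otherwise, each of the first $i$ calls removes at least $\|M_i\|_{\rm op}^2/64$ from the squared Frobenius norm, and (3) gives the claim.

*Progress on the tensor.* Let $\Pi_b$ project onto the span of $\{u_i:2^b\le i<2^{b+1}\}$, and put $t_b=\operatorname{tr}(\Sigma\Pi_b)$. We have
$$M=\sum_{b<B}\Pi_bM_{2^b}+M_L.$$
Multiply by $\Sigma^{1/2}$ and use (3), (4) and $\operatorname{tr}\Sigma=e$. This gives
$$\frac e{\sqrt{8N^2r}}\le\sqrt{c_0e}\,\Big(\sum_{b<B}\sqrt{2^{-b}t_b}+\sqrt{e/L}\Big).$$
Since $L\ge32c_0N^2r$, the sum over $b$ is at least $\sqrt{e/L}$. By Cauchy–Schwarz,
$$\sum_{b<B}2^{-b}t_b\ge\frac e{LB}.$$
The iteration decreases the residual energy by exactly $\sum_{b\le b^*}t_b$. The mean of this quantity over $b^*$ is $\sum_b2^{-b}t_b$. The energy never increases, even outside $\mathcal E$. Its expected new value is therefore at most $(1-\alpha)e$.

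*Iteration.* Let $e_h$ be the energy after $h$ iterations. By monotonicity and the last bound, $\mathbb E[e_h\mathbf 1\{e_h>\bar e\}]\le(1-\alpha)^h$. Hence $\Pr(e_H>\bar e)\le\exp(-\alpha H)/\eta^2\le\delta/2$. $\square$

*Proof of Theorem 1.* By (1), Lemma 3 applies to every $S$ with $\tau=\tau_{k,r}$. Enlarging subspaces can only decrease each residual. A union bound and (1) give
$$\operatorname{dist}(\mathcal X,\mathbb L_k(\hat U))^2\le2^N\max\{2^{-N}\eta^2,\ 2\tau_{k,r}^2\}.\qquad\square$$

## Appendix C. Upper Bound Analysis: Proof of Theorem 2

**Lemma 4.** *Given $\hat{\mathcal X}$ and $\eta\in(0,1]$, there is a test using $\tilde O(d^N/\eta^2)$ rank-one pulls. With probability $1-\delta$, it accepts if $\|\mathcal X-\hat{\mathcal X}\|\le\eta/8$ and rejects if $\|\mathcal X-\hat{\mathcal X}\|>\eta$.*

*Proof.* Let $v=\|\mathcal X-\hat{\mathcal X}\|$. For a product $\mathcal A$ of normalized random sign vectors, $d^{N/2}\langle\mathcal A,\mathcal X-\hat{\mathcal X}\rangle$ has second moment $v^2$. By (2) and Chebyshev's inequality, the root mean square of $40\cdot3^N$ independent copies lies in $[v/2,2v]$ with probability at least $0.9$.

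Measure each copy with $\lceil640d^N/\eta^2\rceil$ pulls. By Markov's inequality, the noise changes the root mean square by at most $\eta/8$ with probability at least $0.9$. The median of $O(\log(2/\delta))$ repetitions then lies in $[v/2-\eta/8,\ 2v+\eta/8]$ with probability $1-\delta$. Accept if it is at most $3\eta/8$. $\square$

*Proof of Theorem 2.* Work on the event that all subroutines succeed, imagining that interrupted calls are completed.

Suppose $\tau_{k,r}\le2^{-N-4}\eta$. Rounding $r$ up to a listed value increases $\Gamma_{k,r}$ by a factor of at most $2^N$. By Theorem 1, the candidate for the rounded pair has error at most $\eta/8$, so it passes the test. There are $O(\log d)$ earlier pairs, and none has a larger value of $\Gamma$. Thus
$$\tau_{k,r}\le2^{-N-4}\eta\quad\Longrightarrow\quad\texttt{Estimate}(\eta)\text{ uses }\tilde O(\Gamma_{k,r}^2/\eta^2)\text{ pulls}.\tag{5}$$
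Since $\tau_{k,d}=0$, some candidate always passes, and the output has error at most $\eta$.

Put $\mu=\|\mathcal X\|$. Since $\|\hat{\mathcal X}_i-\mathcal X\|\le\eta_i$,
$$\max\{\mu,\eta_i\}\le\|\hat{\mathcal X}_i\|+\eta_i\le3\max\{\mu,\eta_i\}.$$
Every pull has regret at most $2\mu$. If $\eta_i<\mu$, playing the normalized $\hat{\mathcal X}_i$ has regret
$$\frac\mu2\Big\|\frac{\hat{\mathcal X}_i}{\|\hat{\mathcal X}_i\|}-\frac{\mathcal X}\mu\Big\|^2\le\frac{2\eta_i^2}\mu.$$
In either case, committing at stage $i$ costs at most
$$\frac{2T\mu\eta_i^2}{\max\{\mu,\eta_i\}^2}\le\min\{18\mu T_i,\ 2T\eta_i\}.$$

Let $n_i$ be the number of pulls that $\texttt{Estimate}(\eta_{i+1})$ would use without interruption. The algorithm commits only if $n_i>T_i$ or $\eta_i\le1/T$. Hence
$$R(T)\le2+20\sum_i\mu\min\{n_i,T_i\},$$
where the sum has $O(\log T)$ terms.

Fix any $(k,r)$. If $\tau_{k,r}\le2^{-N-4}\eta_{i+1}$, then (5) bounds the $i$th term by $\mu\sqrt{n_iT_i}=\tilde O(\Gamma_{k,r}\sqrt T)$. Each other term is at most $T\eta_i^2/\mu$, with $\eta_i<2^{N+5}\tau_{k,r}$. These terms sum geometrically to $O(T\tau_{k,r}^2/\mu)$. All computations are averages, projections and orthogonalizations, which take polynomial time. $\square$

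## Appendix D. Upper Bound Analysis: Proof of Theorem 3

**Lemma 5.** *Under Assumptions 1 and 2, let $V$ satisfy $\|P_m^Vx\|\ge\|x\|/2$ for all $m$ and $x\in U_m$. Let $\dim\hat U_m\le\nu d$ for all $m$. Suppose that every $S$ of size $k+1$ has a set $J\subseteq[N]\setminus S$ with $\|Q_S^{\hat U}P_J^V\mathcal X\|\le\eta$. Then $\|Q_n^{\hat U}P_n^U\|_{\rm op}\le2^N\eta/\omega$ for all $n$.*

*Proof.* Take a unit vector $w\perp\hat U_n$, and suppose $u=P_n^Uw\ne0$. Apply Assumption 2 to $u/\|u\|$ and $W=U+\hat U$, obtaining a set $S'$ of size $k$. Put $\mathcal Y=Q_{S'}^W\mathcal X$.

For $m\notin S'$, Assumption 1 gives $Q_m^U\mathcal Y=0$. So all mode-$m$ fibers of $\mathcal Y$ lie in $U_m$, and in particular $\mathcal Y\times_nw^\top=\mathcal Y\times_nu^\top$. Let $S=S'\cup\{n\}$, with its set $J$. Then
$$2^{-N}\omega\|u\|\le\|P_J^V(\mathcal Y\times_nw^\top)\|\le\|Q_S^{\hat U}P_J^V\mathcal X\|\le\eta.$$
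The middle inequality uses $W_m\supseteq\hat U_m$ and $w\perp\hat U_n$. Taking the supremum over $w$ proves the lemma. $\square$

**Lemma 6** (Corollary 1 of [4], in the form of Lemma 3 of [1]). *Consider a linear bandit with $1$-sub-Gaussian noise, whose actions and parameter have norm at most one. Suppose the parameter is within a known distance $C_\perp$ of a known $p$-dimensional subspace. Then, with probability $1-\delta$, LowOFUL has regret $\tilde O(p\sqrt T+C_\perp T)$.*

*Proof of Theorem 3.* If $\beta>1/2$, the claim follows from $R(T)\le2T$. If the dimension bound for step 1 or step 2 exceeds $\nu d$, then $d=\tilde O(r)$. In that case vectorized OFUL [2] already has regret $\tilde O(q\sqrt T)$. In all other cases, run Algorithm 3 and work on the event that its subroutines succeed.

Apply Lemma 5 to the output of step 1, with $J=\emptyset$ and the full spaces in the role of $V$. This gives $\|Q_n^VP_n^U\|_{\rm op}\le1/2$. The computed $V$ therefore meets the hypothesis of Lemma 5. A second application, using Lemma 3 for step 2, gives $\|Q_n^{\hat U}P_n^U\|_{\rm op}\le\beta$.

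Define $E_n$ by $E_nP_n^{\hat U}u=Q_n^{\hat U}u$ for $u\in U_n$, and by $E_n=0$ on the orthogonal complement of $P_n^{\hat U}U_n$. Then
$$E_n=E_nP_n^{\hat U},\qquad\|E_n\|_{\rm op}\le2\beta,\qquad(I-E_n)U_n\subseteq\hat U_n.$$
By the last inclusion, $\mathcal G=\mathcal X\times_{n\in[N]}(I-E_n)$ belongs to $\mathbb L_k(\hat U)$. Since $\|\mathcal G-\mathcal X\|=O(\beta)$, step 3 gives $\|\hat{\mathcal X}-\mathcal X\|=O(\beta)$. Expand the product defining $\mathcal G$, and replace $\mathcal X$ by $\hat{\mathcal X}$ in the first-order terms. This yields
$$\Big\|\mathcal X-\mathcal G-\sum_n\hat{\mathcal X}\times_nE_n\Big\|=O(\beta^2),$$
with a constant depending only on $N$. Hence $\operatorname{dist}(\mathcal X,\mathbb M)=O(\beta^2)$.

We have $\dim\mathbb M=\tilde O(q+dr)=\tilde O(\Gamma')$. By Lemma 6, step 4 has regret $\tilde O(\Gamma'\sqrt T)$. The tensors in step 2 have $\tilde O(d^jr^{N-j})$ entries, so steps 1–3 use
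$$\tilde O\Big(\frac{r^2d^N}{\omega^2}+\frac{r^2d^jr^{N-j}}{\omega^2\beta^2}+\frac{q^2}{\beta^2}\Big)=\tilde O\Big(\frac{r^2d^N}{\omega^2}+\Gamma'\sqrt T\Big)$$
pulls, each with regret at most two. Finally, $\Gamma'=q+\sqrt{drq}/\omega$ when $k\ge1$. $\square$

*Proof of Example 1.* Before normalization, take independent standard Gaussian coordinates in $\mathbb L_k(U)$. Fix the indices of all but two modes inside the subspaces $U_m$. Since $k\ge2$, what remains is a $d\times d$ Gaussian matrix. This proves full multi-linear rank.

Fix $n$ and a set $S\not\ni n$ of size $k$. Let $\mathcal G=Q_S^U\mathcal X$, and put $p=(d-r)^kr^{N-k-1}\ge d^2/4$. Standard Gaussian concentration and net bounds give the following with probability $1-e^{-\Omega(d)}$.

- Viewed as an $r\times p$ matrix, $\mathcal G$ has least singular value at least $\sqrt p/2$.
- For $m\in S$, view $\mathcal G$ as an $r\times(d-r)\times\frac p{d-r}$ array whose first two modes are $n$ and $m$. Its trilinear form on unit vectors is at most $O(\sqrt d+\sqrt{p/d})=O(\sqrt{p/d})$.
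- $\|\mathcal X\|^2=O(rp)$.

By the second item, each additional direction in $W_m$ removes at most $O(p/d)$ from the squared norm of $\mathcal G\times_nu^\top$. Hence
$$\|(Q_S^W\mathcal X)\times_nu^\top\|^2\ge p/4-O(\nu p)\ge p/8$$
for small $\nu$. Dividing by $\|\mathcal X\|^2$ proves the claim. $\square$

## Appendix E. Lower Bound Analysis: Proof of Theorem 4

*The cost of the entries.* Fix subspaces of dimension $r$, enlarging the $U_n$ if necessary, and a unit $\mathcal X_0\in\mathbb L_k(U)$. Put $p=\min\{q-1,\lfloor\sqrt T\rfloor\}$. Choose orthonormal $\mathcal B_1,\dots,\mathcal B_p\in\mathbb L_k(U)$ orthogonal to $\mathcal X_0$. With $\Delta^2=1/(4\sqrt T)$, define the unit tensors
$$\mathcal X_\xi=\sqrt{1-p\Delta^2}\,\mathcal X_0+\Delta\sum_i\xi_i\mathcal B_i,\qquad\xi\in\{\pm1\}^p.$$
Write $a_{ti}=\langle\mathcal A_t,\mathcal B_i\rangle$ and $\ell_i(\xi)=\mathbb E_\xi\sum_t(a_{ti}-\Delta\xi_i)^2$. Since $1-\langle\mathcal A,\mathcal X_\xi\rangle\ge\frac12\|\mathcal A-\mathcal X_\xi\|^2$ on the unit ball, $\mathbb E_\xi R(T)\ge\frac12\sum_i\ell_i(\xi)$.

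Let $\xi'$ differ from $\xi$ only in coordinate $i$. If $\ell_i(\xi)\le T\Delta^2$, the laws of the two histories satisfy
$$\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi'})=2\Delta^2\,\mathbb E_\xi\sum_ta_{ti}^2\le8T\Delta^4=\tfrac12.$$
Pinsker's inequality then gives $\mathbb P_\xi(\xi_ia_{ti}\le0)+\mathbb P_{\xi'}(\xi_ia_{ti}>0)\ge1/2$ for every $t$. Thus $\ell_i(\xi)+\ell_i(\xi')\ge T\Delta^2/2$. This also holds trivially if $\ell_i(\xi)>T\Delta^2$. Averaging over $\xi$ gives regret at least $pT\Delta^2/8=p\sqrt T/32$.

In part (ii), $q$ refers to subspaces of dimension exactly $r$, as in Example 1, so no enlargement takes place. There $p=q-1$ and $\|\mathcal X_\xi-\mathcal X_0\|^2\le2p\Delta^2\le\omega^2$. Every $\mathcal X_\xi$ therefore satisfies Assumption 2 with parameter $\omega$, which proves (ii).

*The cost of the subspaces.* Choose $r$ disjoint groups of $m=\lfloor d^N/r\rfloor$ entries. Independently for each group $l$, draw a fair bit $\chi_l$, a uniform entry $i_l$ and a uniform sign $\xi_l$. Set $\mathcal X_{i_l}=\Delta\chi_l\xi_l$ and all other entries to zero, where
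$$\Delta=\min\{r^{-1/2},\ \sqrt{rm/(32T)}\}.$$
This tensor has norm at most one and multi-linear rank at most $(r,\dots,r)$, so it satisfies Assumption 1 for every $k$. Also, $\mathbb E\|\mathcal X\|\ge\Delta\sqrt r/2$, because $\sqrt x\ge x/\sqrt r$ on $[0,r]$.

Fix $t$ and put $f_l=\xi_l(\mathcal A_t)_{i_l}$. Let $\mathbb P_l^1$ and $\mathbb P_l^0$ be the laws of the history with $\chi_l$ set to one and zero, keeping the other parameters fixed. Write $\mathbb Pf$ for the mean of $f$ under $\mathbb P$, and let a bar denote the average over the parameters.

Under $\mathbb P_l^0$, the history does not depend on $(i_l,\xi_l)$. Moreover, conditioning on $\chi_l$ increases a nonnegative expectation by a factor of at most two. Since $\|\mathcal A_t\|\le1$,
$$\overline{\mathbb P_l^0f_l}=0,\qquad\sum_l\overline{\mathbb P_l^0f_l^2}\le\frac2m,\qquad\sum_l\overline{\mathbb P_l^1f_l^2}\le2,\qquad\sum_l\overline{\mathrm{KL}(\mathbb P_l^0\|\mathbb P_l^1)}\le\frac{\Delta^2T}m.$$
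The last bound follows by summing the second over all steps.

Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give
$$|\mathbb Pf-\mathbb Qf|^2\le2(\mathbb Pf^2+\mathbb Qf^2)\,\mathrm{KL}(\mathbb Q\|\mathbb P).$$
By a second application of Cauchy–Schwarz, the mean reward at step $t$ is
$$\frac\Delta2\sum_l\overline{\mathbb P_l^1f_l}\le\frac\Delta2\sqrt{\frac{8\Delta^2T}m}\le\frac{\Delta\sqrt r}4.$$
The average regret is therefore at least $T\Delta\sqrt r/4=\Omega(\min\{T,\sqrt{rd^NT}\})$. Taking the harder of the two constructions proves (i). $\square$

## Appendix F. Discussion and Future Directions

**The dependence on $r$ below the threshold.** When $q<rd^{N/2}$, Theorems 2 and 4 can differ by a factor of up to $\sqrt r$. This gap is not resolved here.

**Restricted exploration.** MISO chooses its rank-one arms adaptively, which asks more of the action sets than the one-hot exploration allowed in [1]. The results do not cover action sets that offer only a fixed exploration design.

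**Computation.** Phase A and Algorithm 2 take polynomial time, although their constants grow exponentially in $N$. Algorithm 3 needs the same optimistic maximization over $\mathbb A_t$ as TOFU, and its running time depends on that step.
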